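# Fixed-to-Variable Length Resolution Coding for Noisy Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder with $m$ fair bits and output feedback must make a variable length output word of a discrete memoryless channel resemble an iid target. Suppose that the channel can produce the target, and let $I>0$ be the least mutual information with which it can do so. For every channel with positive transition probabilities, a deterministic code is constructed with expected output length $m/I-O(1)$ and un-normalized informational divergence $O(4^{-m})$. At this divergence, the length is optimal up to an additive constant. If the channel has linearly independent rows and the required input probabilities are not all dyadic rationals, the order $4^{-m}$ cannot be improved even for a single output symbol. For channels with linearly independent rows and almost every target, the optimal divergence exponent at rate $R\ge I$ is shown to be $2R$ if some input reaches all outputs, and $2(R-I)$ if the channel is singular, for instance noiseless. Finally, on every channel with feedback, $n$ exactly iid outputs are generated from $nI+O(1)$ bits on average.

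## I. Introduction

An encoder holds $m$ fair bits. It controls the input of a discrete memoryless channel (DMC) and observes the past outputs. The subject of this paper is the following question.

> For how long, and how accurately, can the encoder make the output imitate an iid sequence with a target distribution $Q$?

For block codes, the least number of bits per symbol is the smallest mutual information $I$ among the input distributions that produce $Q$. This goes back to Wyner [2] and to Han and Verdú [3], and it also holds for un-normalized informational divergence [4], [5]. The average divergence of iid random block codes of rate $R>I$ decays with an exponent of at most $R-I$ [6]. Codes with variable length input and block output are treated in [7].

Böcherer and Amjad [1] studied variable length outputs for the identity channel. Their code spends $q$ bits more than are needed to index its codebook and has divergence $O(2^{-q})$. The quantization bound in [9, Prop. 4] improves this to $O(4^{-q})$. On the identity channel the encoder always knows the output, so a natural noisy counterpart of their problem has feedback. The closest result in that setting is due to Bastani Parizi and Telatar [8]. They showed that feedback does not lower $I$. Under a different criterion, they also achieved the exponent $R-I$ on the binary symmetric channel (BSC) with a uniform target. All these exponents vanish as $R$ approaches $I$.

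We show that noise can remove this trade-off between rate and accuracy. On a channel with positive transition probabilities, one code wastes only a bounded number of bits and has divergence $O(4^{-m})$. This is the order of the error made in quantizing a single distribution with $m$ bits. The code combines posterior matching [10], [11] with a new way of correcting its rounding errors.

Sec. II states the main results, and it also shows that the criterion of [8] allows zero divergence on the BSC. Sec. III contains the converse. The code is defined in Sec. IV and analyzed in Sec. V. Sec. VI treats exact generation, and Sec. VII compares the code with block codes.

## II. Variable Length Resolution Coding over a Channel

Logarithms are binary. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the channel, the target, and a parameter $\varepsilon$ where one is present.

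### A. Channel and Target Distribution

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and rows $W_x$. Throughout, $Q$ is a mixture of rows but is not itself a row, in which case no random bits would be needed. We delete the outputs with $Q(y)=0$ and the inputs that can produce them, since no code with finite divergence uses these inputs. Define
$$
\lambda_x(y):=\frac{W(y|x)}{Q(y)},\qquad d_x:=\mathbb D(W_x\|Q),\qquad I:=\min_{P:\,PW=Q}\sum_xP(x)d_x .
$$
Fix a vertex solution $P$ of this linear program and label its support $1,\dots,r$. Then $r\ge2$, $I>0$, and $W_1,\dots,W_r$ are linearly independent. By duality, there is a function $g$ with
$$
\sum_yQ(y)g(y)=I,\qquad \sum_yW(y|x)g(y)\le d_x\quad\text{for all }x, \tag{1}
$$
and equality holds for $x\le r$.

We say that $W$ has *full rank* if all its rows are linearly independent. In that case, "almost every target" means $Q=PW$ for Lebesgue-almost every $P$. The channel is *positive* if $W(y|x)>0$ for all $y$ and all $x\le r$. It is *singular* (cf. [15]) if, for each $y$, the nonzero values $W(y|x)$ with $x\le r$ coincide. The identity channel and the erasure channel are singular.

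For a distribution $\nu$ on $\{1,\dots,r\}$, let $\pi_\nu(y):=\nu(\{x:W(y|x)>0\})$. We use the hypergraph entropy [14]
$$
I_0:=\min_\nu\sum_yQ(y)\log\frac1{\pi_\nu(y)}. \tag{2}
$$
It is zero if one of the inputs $1,\dots,r$ reaches every output.

We have $I_0\le I$, with equality exactly for singular channels. Indeed, Jensen's inequality gives
$$
\sum_xP(x)\lambda_x(y)\log\lambda_x(y)\ge\log\frac1{\pi_P(y)},
$$
with equality for all $y$ only in the singular case. In that case $\sum_yQ(y)\pi_\nu(y)/\pi_P(y)=1$ for every $\nu$, so $\nu=P$ attains (2), again by Jensen's inequality.

### B. Fixed-to-Variable Length Encoder

The *seed* $U$ is uniform on $\{0,1\}^m$. A code consists of a finite complete tree over $\mathcal Y$, whose root is not a leaf, and a deterministic mapping $f$. At an inner node $Y^t$, the encoder sends $X_{t+1}=f(U,Y^t)$. It stops at the time $\tau$ at which the output reaches a leaf.

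As in [1], the target probability of a leaf $y^t$ is $Q^t(y^t)=\prod_sQ(y_s)$. We write $D$ for the un-normalized informational divergence of the distribution of $Y^\tau$ from this target. For the identity channel, these are exactly the fixed-to-variable length codes and the criterion of [1].

At a node $y^t$, define the *weight* of a seed and the total weight by
$$
w_t(u):=2^{-m}\prod_{s=1}^t\lambda_{f(u,y^{s-1})}(y_s),\qquad L_t:=\sum_uw_t(u).
$$
The weight of a set is the sum of the weights of its seeds. A seed is *live* if its weight is positive. We have
$$
\Pr[U=u,\,Y^t=y^t]=Q^t(y^t)\,w_t(u). \tag{3}
$$
Thus $w_t/L_t$ is the posterior of the seed, and $D=\mathbb E[\log L_\tau]$. We write $\mathbb E_Q$ for expectation when the outputs are instead iid according to $Q$.

### C. Rate, Redundancy, and Exponent

Let $\bar n:=\mathbb E[\tau]$. The *resolution rate* is $m/\bar n$, and the *redundancy* is
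$$
\Delta:=m-I\bar n .
$$
The *exponent* $E(R)$ is the supremum of $\liminf(-\log D)/\bar n$ over all sequences of codes with $m\to\infty$ and $\limsup m/\bar n\le R$. Our main results are the following two propositions, which are proved in Secs. III–V.

**Proposition 1.** *If the channel is positive, then for all large $m$ there is a code with*
$$
|\Delta|\le C\qquad\text{and}\qquad D\le C\,4^{-m}.
$$
*If $W$ has full rank and some $P(x)$ is not a dyadic rational, then for infinitely many $m$, every code has $D\ge c\,4^{-m}$, whatever its output length.*

**Proposition 2.** *For every channel and every $R\ge I$, we have $E(R)\ge2(R-I_0)$. If $W$ has full rank, then for almost every target and all $R\ge I$,*
$$
E(R)=\begin{cases}2R&\text{if some input reaches every output,}\\ 2(R-I)&\text{if the channel is singular.}\end{cases}
$$

In particular, for full rank channels and almost every target, $E(I)>0$ if and only if the channel is nonsingular.

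### D. Relation to the Criterion of Bastani Parizi and Telatar

In [8], the decision to stop may depend on the seed, and the criterion is
$$
D':=\sum_t\Pr[\tau=t]\;\mathbb D(P_{Y^t|\tau=t}\|Q^t).
$$
This criterion also penalizes dependence between the length and the symbols, so our bounds on $D$ do not transfer to it. However, the case treated in [8] has a direct solution. It uses the idea of discarding remainders within classes of equiprobable outcomes, as in Elias's extractor [13].

**Proposition 3.** *On a BSC with crossover probability $0<p<1/2$ and a uniform target, there are codes in the sense of [8] with $D'=0$ and $\limsup m/\mathbb E[\tau]\le I$.*

*Proof.* Given $y^t$, group the seeds that have not stopped by the Hamming distance $d$ between their inputs and $y^t$. In each group of odd size, one seed stops. Half of the remaining seeds of each group send $0$ and half send $1$. The group sizes satisfy
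$$
N_{t+1}(d)=\lfloor N_t(d)/2\rfloor+\lfloor N_t(d-1)/2\rfloor ,
$$
so they do not depend on the outputs. Hence
$$
\Pr[\tau=t,\,Y^t=y^t]=2^{-m}\sum_{d:\,N_t(d)\text{ odd}}p^d(1-p)^{t-d}
$$
is the same for all $y^t$, and $D'=0$.

Put $K_t(d):=2^{m-t}\binom td$. Induction gives $K_t(d)-t\le N_t(d)\le K_t(d)$. Moreover, $\Pr[\tau\ge t]$ is the mean of $N_t(d)/K_t(d)$ when $d$ is binomial with parameters $t$ and $p$. For $t=\lfloor(1-\varepsilon)m/I\rfloor$ and $d/t$ close to $p$, the number $K_t(d)$ is exponentially large in $m$. Thus $\Pr[\tau\ge t]\to1$, which gives the rate. For fixed $m$, large $t$ and $d/t$ close to $p$, we have $K_t(d)<1$, so $\tau$ has an exponential tail. ∎

The optimal exponent in the setting of [8, Thm. 4] is therefore infinite for all $R\ge I$.

## III. Converse

Let $P_t$ be the conditional distribution of $X_{t+1}$ given $Y^t$. By (3),
$$
m-\mathbb H(U|Y^\tau)=\mathbb E\sum_{s\le\tau}\log\lambda_{X_s}(Y_s)-D .
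$$
This can be rewritten as
$$
\Delta=\mathbb H(U|Y^\tau)-D+\mathbb E\sum_{t<\tau}\Big(\sum_xP_t(x)d_x-I\Big). \tag{4}
$$
We write $\|z\|$ for the distance from $z$ to the nearest integer.

**Proposition 4 (Converse).**

1. *Every code satisfies $0\le\mathbb H(U|Y^\tau)\le\Delta+D+C\sqrt{\bar nD}$.*
2. *If $W$ has full rank, every code satisfies $D\ge c\,4^{-m}\max_x\|2^mP(x)\|^2$. For almost every target, $E(R)\le2R$ for all $R\ge I$.*
3. *If $W$ has full rank and is singular, then for almost every target, $E(R)\le2(R-I)$ for all $R\ge I$.*

*Proof.* 1) The chain rule gives $D=\mathbb E\sum_{t<\tau}\mathbb D(P_tW\|Q)$. By (1), the summand in (4) is at least $\sum_y(P_tW-Q)(y)g(y)$. Pinsker's inequality and the Cauchy–Schwarz inequality bound the last term of (4) from below by $-C\sqrt{\bar nD}$.

2) By the chain rule, Pinsker's inequality and full rank,
$$
D\ge\mathbb D(P_0W\|Q)\ge c\max_x|P_0(x)-P(x)|^2 .
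$$
Each $P_0(x)$ is a multiple of $2^{-m}$, which gives the first claim. By the Borel–Cantelli lemma, almost every $P$ satisfies $\|2^mP(1)\|\ge m^{-2}$ for all large $m$. This gives the second.

3) On a singular channel, all live seeds have the same weight $1/T$, where $T=2^m\prod_{s\le t}\pi_P(y_s)$. We claim that for almost every $P$, all large $m$, all $y^t$ and all integers $1\le N<2^m$,
$$
|\ln(T/N)|\ge\delta/N,\qquad \delta:=(m+t)^{-2|\mathcal Y|-6}. \tag{5}
$$

If every $\pi_P(y_s)$ is identically one as a function of $P$, then $T=2^m$ and (5) is clear. For the other words, fix a direction in the simplex along which every nonconstant $\pi_P(y)$ has nonzero slope. On each line in this direction, $\ln T$ has second derivative at most $-c$. Its slope is therefore smaller than $\sigma$ in modulus only on an interval of length at most $2\sigma/c$, and it is monotone on either side of that interval. So the preimage of a set of measure $\sigma^2$ has measure at most $C\sigma$.

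The values of $\ln T$ that violate (5) have measure at most $2\delta m$. Hence the violating $P$ have measure at most $C\sqrt{\delta m}$. Since $T$ depends on $y^t$ only through its type, and $\sum_{m,t}(t+1)^{|\mathcal Y|}\sqrt{\delta m}<\infty$, the Borel–Cantelli lemma proves the claim.

Now take codes with $m\to\infty$ and $\limsup m/\bar n\le R$. We may assume $D\le1$. Let $N$ be the number of live seeds at time $\tau$. Part 1 gives
$$
\mathbb E[\log N]=\mathbb H(U|Y^\tau)\le\Delta+o(\bar n).
$$
Fix $0<\varepsilon<I$. For large $m$, two applications of Markov's inequality show that, with probability at least $\varepsilon/(4R)$, both $\log N\le\Delta+\varepsilon\bar n<m$ and $\tau\le4R\bar n/\varepsilon$. Divergence dominates squared Hellinger distance, and $L_\tau=N/T$. By (5),
$$
D\ge\mathbb E\Big[\big(1-\sqrt{T/N}\big)^2\Big]\ge\bar n^{-O(1)}\,4^{-\Delta-\varepsilon\bar n}.
$$
Letting $\varepsilon\to0$ completes the proof. ∎

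## IV. Fixed-to-Variable Length Resolution Code

The code uses only the inputs $1,\dots,r$. At each node, it tries to give input $x$ to seeds of total weight $P(x)L_t$. Most of this weight comes from a shrinking set of *active* seeds. The rounding error is corrected with seeds that were set aside earlier, which are kept in *ladders*.

Let $p_*:=\min_{x\le r}P(x)$ and $\theta:=I_0/I$. Choose $\Lambda\ge2$ such that all nonzero $\lambda_x(y)$ lie in $[1/\Lambda,\Lambda]$. The code has an integer parameter $q$ with $q_0\le q<m$, where the constant $q_0$ is chosen after all other constants. It uses zero, one or two ladders. Ladders are used only if $\theta<1$, and we then fix $0<\varepsilon<1-\theta$.

### A. Ladders

Each ladder is associated with a minimizer $\nu$ of (2). Note that $\pi_\nu(y)>0$ for all $y$. Time is divided into blocks of $b$ symbols.

Given an output block $y^b$, consider the product $\prod_s\lambda_{x_s}(y_s)$ with $x^b$ drawn from $\nu^b$. Let $\mu(y^b)$ be its most probable positive value, let $\varphi(y^b)$ be the probability of that value, and put
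$$
\zeta:=\max\{\mu,1/\varphi\}\ge1 .
$$
The product is positive with probability $\prod_s\pi_\nu(y_s)$, and it takes at most $(b+1)^{r|\mathcal Y|}$ values. Also $\mathbb E_Q[\mu\varphi]\le1$ and $\zeta\le(1+\mu\varphi)/\varphi$. Therefore
$$
\mathbb E_Q[\log\zeta]\le bI_0+r|\mathcal Y|\log(b+1)+1\le b(I_0+\eta). \tag{6}
$$
Here $\eta:=\varepsilon/(4+8/I)$, and $b$ is chosen large enough for the last inequality. Without ladders, take $b=1$.

A ladder consists of disjoint sets of seeds, called *rungs*. Each rung is treated as follows.

- At the start of a block, a rung of $N$ seeds assigns each word $x^b$ to $\lfloor N\nu^b(x^b)\rfloor$ of its seeds and discards the rest.
- During the block, each seed sends its word, unless it is withdrawn for tuning as described below.
- At the end of the block, the rung keeps the remaining seeds whose weight was multiplied by $\mu(y^b)$ and discards the others.

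### B. Rounds

Consider the pairs $(\alpha,\alpha')$ of distributions on $\{1,\dots,r\}$ such that
$$
\max\operatorname{supp}\alpha\le\min\operatorname{supp}\alpha',\qquad \max\{\alpha(x),\alpha'(x)\}\ge p_*/2\quad\text{for all }x. \tag{7}
$$
These pairs form a compact set. On it $\alpha\ne\alpha'$, because $r\ge2$, and so $\alpha W\ne\alpha'W$ by linear independence. Hence there is a $\rho\in(0,1)$ with
$$
\sum_y\sqrt{(\alpha W)(y)\,(\alpha'W)(y)}\le\rho \tag{8}
$$
for all such pairs. Define
$$
k(h):=b\left\lceil\frac{4\log h}{\log(1/\rho)}\right\rceil ,
$$
and choose a constant $a$ such that $4\Lambda^{4k(2h)+2b}\le h^a$ for all $h\ge2$.

Round $j$ starts at time $t_j$ with a set $A_j$ of live seeds. Put $h_j:=\lfloor\log|A_j|\rfloor$. Initially, $t_0=0$ and $A_0=\{0,1\}^m$. All ties and free choices are resolved lexicographically.

*Start of the round.* The first stopping rule is:

**(S1)** Stop if $h_j\le q$.

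Otherwise, sort $A_j$ by weight and keep this order for the whole round. For each ladder, remove the $\lfloor2^{h_j}h_j^{-3}\rfloor$ lightest remaining seeds. They form rung $j$ of that ladder. The other seeds of $A_j$ are *active*, and all seeds that are not active are *inactive*. Cut the active seeds into as few consecutive *bands* as possible, such that each band has at most $|A_j|/2$ seeds and its weights differ by a factor of at most two.

*Steps of the round.* Let $t_{j+1}:=t_j+k(h_j)$. For each ladder, let $Z_{i,t}$ be the product of $\zeta$ over the blocks completed between times $t_i$ and $t$. At each time $t_j\le t<t_{j+1}$, apply two further rules:

**(S2)** Stop if the inactive seeds have weight greater than $p_*L_t/4$.

**(S3)** Stop if $\log Z_{i,t}>\theta(h_i-q)+\varepsilon h_i$ for some ladder and some $i\le j$.

If the code continues, it assigns inputs in three stages. A seed *fits* into input $x$ if adding it keeps the weight assigned to $x$ at most $P(x)L_t$.

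1. *Inactive seeds.* From each rung $i\le j$ of each ladder, withdraw $r\lceil h_i^a\rceil$ live *tuning seeds*. The other seeds in rungs get the next letter of their words. All remaining inactive seeds get input $r$.
2. *Coarse quantization.* Go through the active seeds in order. Give them input $1$ as long as they fit, then input $2$, and so on up to $r-1$. The rest get input $r$.
3. *Fine quantization.* For each $x<r$, each ladder, and $i=j,j-1,\dots,0$, give input $x$ to unused tuning seeds of rung $i$ until one does not fit. The tuning seeds left over get input $r$. No tuning seed returns to its rung.

*End of the round.* At time $t_{j+1}$, let $A_{j+1}$ consist of the live seeds of the heaviest band.

Since $|A_{j+1}|\le|A_j|/2$, the integers $h_j$ strictly decrease. At most $h_ik(h_i)$ symbols are therefore sent after time $t_i$. In particular, $\tau\le mk(m)$.

### C. Discussion of Code Construction

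- Stage 2 is a discrete form of posterior matching [10], [11]. It concentrates the posterior on one band, so that little randomness is left when the code stops.
- The rungs act like the graded weights of a balance. Each rung reduces the error to the size of its own seeds, down to rung $0$, whose seeds start at weight $2^{-m}$. On a singular channel this is impossible, because all live seeds weigh the same.
- For positive channels, we take each $\nu$ to be a point mass. The seeds can then be stored as intervals with a common input history, and each step creates only polynomially many new intervals. The encoder thus needs a number of arithmetic operations and comparisons that is polynomial in $m$.

## V. Achievability

**Proposition 5 (Achievability).** *In each of the following cases there is a constant $q_0$ such that the stated code exists for all integers $m>q\ge q_0$.*

1. *For every channel, there is a code with $\Delta\le q+C$ and $D\le q^C4^{-q}$.*
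2. *For every nonsingular channel and every $\varepsilon>0$, there is a code with $\Delta\le q+C$ and $D\le C\,4^{-m+\theta(m-q)+\varepsilon m}$.*
3. *For every positive channel, there is a code with $\Delta\le q+C$ and $D\le C\,4^{-m}$.*

The three codes use zero, one and two ladders, respectively. We bound in turn the quantization error, the divergence, the remaining entropy of the seed, and the redundancy.

### A. Quantization Error

At an inner node, define
$$
e_t(x):=w_t(\{u:f(u,y^t)=x\})-P(x)L_t,\qquad |e_t|:=\sum_x|e_t(x)| .
$$
Since $\sum_xP(x)\lambda_x(y)=1$,
$$
|L_{t+1}-L_t|=\Big|\sum_xe_t(x)\lambda_x(y_{t+1})\Big|\le\Lambda|e_t| . \tag{9}
$$
For each ladder, let $M_t$ be the product of $\mu$ over all blocks completed by time $t$.

**Proposition 6.** *If $q_0$ is large enough, the code is well defined and $1/2\le L_t\le2$ at every node. In every round $j$ in which a symbol is sent, the following hold.*

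(a) *At nodes with $t_j\le t\le t_{j+1}$, every seed of $A_j$ has weight at most $h_j^a2^{-h_j}$. The weights of two live seeds of $A_j$ differ by a factor of at most $h_j^a\Lambda^{-2b}$.*

(b) *At inner nodes, each input receives active seeds of weight at least $p_*L_t/2$.*

(c) *At inner nodes, $|e_t|\le2rh_j^a2^{-h_j}$. For each ladder, also $|e_t|\le2r\Lambda^b2^{-m}M_t$.*

*Proof.* We use induction along a path of the tree. Recall that $h_j>q_0$.

*Weights.* Let $j\ge1$. The code passed (S2) at time $t_j$, so $w_{t_j}(A_j)\ge1/4$. By (a) for round $j-1$,
$$
2^{h_j+1}>|A_j|\ge\tfrac14\,2^{h_{j-1}}h_{j-1}^{-a}.
$$
For large $q_0$, this gives $h_{j-1}\le2h_j$.

The set $A_j$ lies in one band of round $j-1$. At time $t_j$, its weights therefore differ by a factor of at most $2\Lambda^{2k(2h_j)}$. This also holds for $j=0$. The weights sum to at most $2$, so each is at most $4\Lambda^{2k(2h_j)}2^{-h_j}$. One step multiplies a weight by at most $\Lambda$ and a ratio of live weights by at most $\Lambda^2$. The choice of $a$ now gives (a).

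*Supply of tuning seeds.* In one block, a rung $i$ of size $N$ keeps at least $\varphi N-r^b-br\lceil h_i^a\rceil$ seeds. We have $1/\zeta\le\varphi\le1$. By (S3), the size of the rung at an inner node that starts a block is at least
$$
\lfloor2^{h_i}h_i^{-3}\rfloor\,2^{-(\theta+\varepsilon)h_i}-h_ik(h_i)\big(r^b+br\lceil h_i^a\rceil\big).
$$
This grows exponentially in $h_i$. For large $q_0$, every word in the support of $\nu^b$ thus receives at least $br\lceil h_i^a\rceil$ seeds. Since $\pi_\nu>0$, one of these words is compatible with the outputs seen so far in the block. So stage 1 can always be carried out.

*Coarse quantization.* Call $P(x)L_t$ minus the weight assigned so far to $x$ the *deficit* of $x$. By (S2), the deficits are nonnegative after stage 1, and the active weight exceeds $(1-P(r))L_t$ by at least $3p_*L_t/4$. So the inputs $x<r$ do not exhaust the active seeds, and (b) holds for input $r$.

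After stage 2, the deficit of each $x<r$ is smaller than the weight of an active seed that did not fit. This weight is at most $h_j^a2^{-h_j}\le p_*L_t/4$. The inactive seeds contribute at most $p_*L_t/4$, so (b) holds for $x$. In particular, some active seed survives each output, and $A_{j+1}$ is nonempty.

Stage 3 only decreases the deficits of the inputs $x<r$, and $|e_t|$ is twice their final sum. This proves the first bound in (c).

*Fine quantization.* Fix a ladder. Let $u$ be a live seed of rung $i$ at the start of the step. Let $v$ be a live seed of rung $i+1$, or a live active seed if $i=j$. We claim that
$$
w_t(v)\le h_i^a\,w_t(u). \tag{10}
$$
Both seeds belong to $A_i$, so for $i=j$ this follows from (a). For $i<j$, apply (a) at time $t_{i+1}$. Each block completed since then has multiplied both weights by the same factor $\mu$, and the current block has changed their ratio by at most $\Lambda^{2b}$. This proves (10).

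Suppose that, when stage 3 reaches rung $i$, the deficit of $x$ is smaller than the weight of such a seed $v$. This is true for $i=j$. By (10), fewer than $h_i^a$ tuning seeds of rung $i$ are given to $x$, so they do not run out. Afterwards, the deficit is smaller than the weight of a tuning seed of rung $i$, which is the hypothesis for $i-1$. The final deficit is thus smaller than the weight of a seed of rung $0$, and this weight is at most $\Lambda^b2^{-m}M_t$. This proves the second bound in (c).

*Total weight.* Along every path,
$$
\sum_t\Lambda|e_t|\le2r\Lambda\sum_{h>q_0}k(h)h^a2^{-h}\le\tfrac12 \tag{11}
$$
for large $q_0$. With (9) and $L_0=1$, this keeps $L_{t+1}$ in $[1/2,2]$. ∎

### B. Informational Divergence

When the outputs are iid according to $Q$, the total weight $L_t$ is a martingale. Jensen's inequality, orthogonality of martingale increments and (9) give
$$
D\le\log\mathbb E_Q[L_\tau^2]\le2\Lambda^2\,\mathbb E_Q\sum_{t<\tau}|e_t|^2 . \tag{12}
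$$
We insert Prop. 6(c) into (12).

*No ladder.* We obtain
$$
D\le C\sum_{h>q}k(h)h^{2a}4^{-h}\le q^C4^{-q}.
$$

*One ladder.* At inner nodes, (S3) with $i=0$ gives $M_t\le Z_{0,t}\le2^{\theta(m-q)+\varepsilon m}$. Hence
$$
D\le C\,mk(m)\,4^{-m+\theta(m-q)+\varepsilon m}.
$$
Running the construction with a smaller $\varepsilon$ absorbs the factor $mk(m)$.

*Two ladders.* Let the channel be positive. Then $\theta=0$, every point mass minimizes (2), and we take $\varepsilon=1/2$. The numbers $\gamma_x:=\mathbb E_Q[\lambda_1(Y)\lambda_x(Y)]$ have mean one under $P$. We have $\gamma_1>1$, because $W_1\ne Q$. So $\gamma_z<1$ for some $z\le r$.

Use the point masses at $1$ and $z$ for the two ladders, with products $M_t$ and $M_t'$. Multiplying the two bounds in Prop. 6(c) gives $|e_t|^2\le C\,4^{-m}M_tM_t'$. Therefore
$$
D\le C\,4^{-m}\sum_{t\ge0}\mathbb E_Q[M_tM'_t]=C\,4^{-m}\sum_{t\ge0}\gamma_z^{\,b\lfloor t/b\rfloor}\le C\,4^{-m}.
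$$
This proves the three divergence bounds of Prop. 5.

### C. Entropy

We show that all three codes satisfy
$$
\mathbb H(U|Y^\tau)\le q+C. \tag{13}
$$
Among the sets $A_j$ formed up to time $\tau$, let $A_J$ be the last one that contains $U$. Say that $U$ is *dropped* in round $j$ if it is put into a rung $j$, or if it is active, the round is completed, and $U\notin A_{j+1}$.

Let $h>q$. If $h_J\ge h$, then in some round $j$ with $h_j\ge h$, either $U$ is dropped or the code stops by (S2) or (S3). We bound the probability of each of these three events by $Ch^{-2}$.

*1) The seed is dropped.* Condition on the node at which round $j$ starts. The rungs consist of the lightest seeds of $A_j$, so $U$ is put into a rung with probability at most $2h_j^{-3}$.

Suppose that the round sends a symbol. By Prop. 6(a), there are at most $a\log h_j+3\le h_j$ bands. Fix a boundary between bands, and let $A'$ and $A''$ be the active seeds before and after it. Put
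$$
G_t:=\sqrt{w_t(A')\,w_t(A'')}.
$$
If $G_t>0$ at an inner node, let $\alpha$ and $\alpha'$ be the proportions in which the weights of $A'$ and $A''$ are assigned to the inputs. They satisfy (7), by the ordering in stage 2 and by Prop. 6(b). By (8),
$$
\mathbb E_Q[G_{t+1}\mid y^t]=G_t\sum_y\sqrt{(\alpha W)(y)(\alpha'W)(y)}\le\rho\,G_t .
$$
If $G_t=0$, it remains zero. Consequently,
$$
\mathbb E_Q\big[G_{t_{j+1}}\mathbf 1\{\tau\ge t_{j+1}\}\mid y^{t_j}\big]\le\rho^{k(h_j)}L_{t_j}\le h_j^{-4}L_{t_j}.
$$

At time $t_{j+1}$, some band has at most half of the active weight on each side. The weight on either side is then at most the value of $G$ at the corresponding boundary. So the active weight outside the heaviest band is at most the sum of $G_{t_{j+1}}$ over all boundaries. By (3), the conditional probability that $U$ is dropped at the end of the round is at most $h_j\cdot h_j^{-4}$.

Each value of $h_j$ occurs at most once along a path. The first event thus has probability at most $\sum_{l\ge h}3l^{-3}\le Ch^{-2}$.

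*2) The code stops by (S2).* Given such a leaf, $U$ is inactive with probability greater than $p_*/4$. An inactive seed was dropped in the current round or an earlier one. So the probability of the second event is at most $4/p_*$ times that of the first.

*3) The code stops by (S3).* Fix a ladder, and condition on an inner node at which a round $i$ starts. By Prop. 6, the conditional probability of an event determined by $Y^\tau$ is at most four times its conditional probability under iid outputs. Put
$$
T:=\left\lceil\frac{h_i-q+\eta h_i}{I}\right\rceil,\qquad t:=t_i+T .
$$

We first show that $\tau>t$ is unlikely. Suppose that $\tau>t$ and that $U$ is active at time $t$. Then $U\in A_i$. Prop. 6(a) and $w_{t_i}(A_i)\ge1/4$ give
$$
w_{t_i}(U)\ge\tfrac18h_i^{-a}2^{-h_i},\qquad w_t(U)\le h_i^a2^{-q}.
$$
For large $q_0$, it follows that
$$
\sum_{s=t_i+1}^{t}\log\lambda_{X_s}(Y_s)\le h_i-q+2a\log h_i+3\le IT-\frac{\eta h_i}2 .
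$$
Hence one of the sums
$$
\sum_{s=t_i+1}^t\big(\log\lambda_{X_s}(Y_s)-g(Y_s)\big),\qquad \sum_{s=t_i+1}^t\big(g(Y_s)-I\big)
$$
is at most $-\eta h_i/4$.

By the equality case of (1), the first sum, stopped at $\tau$, is a martingale with bounded increments with respect to $(U,Y^s)$. Under iid outputs, the second sum has bounded independent terms of mean zero. Since $T\le Ch_i$, the Azuma–Hoeffding inequality bounds the probability of either deviation by $Ce^{-ch_i}$. At every inner node, $U$ is active with posterior probability at least $1/2$. We conclude that $\Pr[\tau>t]\le Ce^{-ch_i}$.

Next, suppose that the condition in (S3) holds for this $i$ at some time up to $t$. Extend the outputs to an infinite sequence. Since $\zeta\ge1$, we have $\log Z_{i,t}>\theta(h_i-q)+\varepsilon h_i$. On the other hand, (6) and the choice of $\eta$ give, for large $q_0$,
$$
\mathbb E_Q[\log Z_{i,t}]\le T(I_0+\eta)\le\theta(h_i-q)+\frac{\varepsilon h_i}2 .
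$$
Under iid outputs, $\log Z_{i,t}$ is a sum of at most $T$ bounded independent terms. Hoeffding's inequality again gives the bound $Ce^{-ch_i}$.

Thus the index $i$ triggers (S3) with conditional probability at most $Ce^{-ch_i}$. Summing over the ladders and over the rounds with $h_i\ge h$ bounds the third event by $Ch^{-2}$.

*Conclusion.* Let $V:=\max\{h_J-q,0\}$. We have shown that $\mathbb E[V]\le C\sum_{h>q}h^{-2}\le C$. The pair $(Y^\tau,V)$ determines $A_J$, because the $h_j$ are distinct and only the last one can be at most $q$. Also $|A_J|<2^{q+V+1}$, and unary coding gives $\mathbb H(V)\le\mathbb E[V]+1$. Hence
$$
\mathbb H(U|Y^\tau)\le q+2+2\,\mathbb E[V],
$$
which proves (13).

### D. Rate

For our codes, $P_t-P=e_t/L_t$. By (11), the last term of (4) is bounded by a constant. With (13), this gives $\Delta\le q+C$ and completes the proof of Prop. 5.

*Proof of Prop. 1.* Apply Prop. 5.3 with $q=q_0$. Prop. 4.1 and $\bar n\le mk(m)$ give $\Delta\ge-C$. If $P(x)$ is not a dyadic rational, then $\|2^mP(x)\|$ is never zero, and it doubles with each increment of $m$ as long as it is below $1/4$. So it is at least $1/4$ infinitely often, and Prop. 4.2 applies. ∎

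*Proof of Prop. 2.* Take $q=\max\{q_0,\lfloor m(1-I/R)\rfloor\}$. Use Prop. 5.1 for singular channels and Prop. 5.2 for the others. Then $\bar n\ge m/R-O(1)$. Removing the deepest level of the tree does not increase $D$ and lowers $\bar n$ by at most one. We may therefore assume $\bar n=m/R+O(1)$. In both cases,
$$
-\log D\ge2\bar n(R-I_0-\varepsilon R)-o(\bar n).
$$
Letting $\varepsilon\to0$ gives the lower bound. The upper bounds are Props. 4.2 and 4.3. ∎

## VI. Exact Generation

Now let the encoder read fair bits whenever it needs them, and require an output that is exactly iid. Without feedback, a full rank channel forces the input to be iid according to $P$. This costs at least $\mathbb H(P)$ bits per symbol (cf. [16]). With feedback, posterior matching [11] produces an exactly iid output from a continuous message. Revealing this message only as needed gives an analogue of the Knuth–Yao bound [12].

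**Proposition 7.** *Let $\beta:=\max_{x\le r}\sum_y\sqrt{W(y|x)Q(y)}<1$. There is a feedback encoder whose output is exactly iid according to $Q$, such that for every $n$ the number $B_n$ of bits read for the first $n$ symbols satisfies*
$$
nI\le\mathbb E[B_n]\le nI+2\log\frac{5r}{1-\beta}.
$$
*The lower bound holds for every exact encoder.*

*Proof.* For each $y^t$, keep a countable prefix-free dictionary, starting from the empty string. Each string $u$ in it determines the first $t$ inputs $x_1,\dots,x_t$. It has weight $w_t(u)=2^{-\ell(u)}\prod_s\lambda_{x_s}(y_s)$, where $\ell(u)$ is its length.

Suppose that the weights sum to one. Lay them out as consecutive intervals in $[0,1]$ and mark the $r-1$ interior partial sums of $P$. Whenever an interval has a mark in its interior, halve it and replace its string by the two one-bit extensions. For the actual bit sequence, this ends with probability one. The marks divide $[0,1]$ into $r$ parts, and the strings in part $x$ get input $x$. Then $X_{t+1}$ has distribution $P$ given $y^t$. So the output is exact, and the new weights again sum to one.

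Let $\Phi_t:=\sum_u\sqrt{w_t(u)}$. At splitting depth $d\ge1$, each mark creates at most two strings, each of weight at most $2^{-d}$. Splitting therefore adds at most $2(r-1)\sum_{d\ge1}2^{-d/2}\le5r$ to $\Phi_t$. The next output multiplies each term by a factor of mean at most $\beta$. Thus $\mathbb E[\Phi_{t+1}]\le\beta(\mathbb E[\Phi_t]+5r)$, and $\mathbb E[\Phi_n]\le5r/(1-\beta)$.

Let $U$ be the string read for the first $n$ symbols. Its posterior is $w_n$, so
$$
\mathbb E[B_n]=\sum_{s\le n}\mathbb E[d_{X_s}]+\mathbb E\Big[\log\frac1{w_n(U)}\Big].
$$
The first term is $nI$. By Jensen's inequality, the second is at most $2\log\mathbb E[\Phi_n]$. The same identity holds for any exact encoder, with a first term of at least $nI$ and a nonnegative second term. ∎

## VII. Example

Consider the uniform target on the ternary symmetric channel with total error probability $0<p<2/3$. This channel is positive and has full rank, and $P$ is uniform. Since $\|2^m/3\|=1/3$, Prop. 4.2 gives $D\ge c\,4^{-m}$ for every $m$. By Prop. 1, the least divergence is $\Theta(4^{-m})$, whether the code generates one symbol or $m/I-C$ symbols on average.

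### A. Block-to-Block Resolution Coding

Take any block code of length $n$, with or without feedback. By symmetry, $S:=\sum_{s\le n}\log\lambda_{X_s}(Y_s)$ is a sum of iid terms with mean $I$ and positive variance, whatever the encoder does. We have $L_n\ge w_n(U)=2^{S-m}$. The negative part of $\log L_n$ has mean at most one, since $z\log(1/z)\le1$. Hence
$$
D\ge\mathbb E[\max\{S-m,0\}]-1 .
$$
If the redundancy $m-nI$ is bounded, the central limit theorem gives $D\ge c\sqrt m$ for large $m$.

### B. Discussion

At bounded redundancy on this channel, the divergence of every block code grows at least like $\sqrt m$, while that of the fixed-to-variable length code decays like $4^{-m}$. This comparison is asymptotic. The constants have not been optimized, and the code needs noiseless feedback and exact knowledge of $W$.

Prop. 2 leaves some cases open. For full rank channels with $0<I_0<I$ and almost every target, we have shown only that $2(R-I_0)\le E(R)\le2R$. For channels with linearly dependent rows, and for exceptional targets such as the uniform target on the BSC, we have proved the lower bound on $E(R)$ but no matching upper bound.
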